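# Posterior Expectation of the Total Variation model: Sharp Bounds on the Staircasing Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louchet and Moisan proved that the posterior mean of the Total Variation denoising model (TV-LSE) almost surely gives different values to different pixels. We determine how different these values are. Let $\lambda,\sigma$ be the parameters of the model, $s$ the level of the Gaussian noise, and $\varepsilon_0=s\sigma^2/(\sigma^2+\lambda^2)$. Then $k$ linearly independent pixel differences are all smaller than $\varepsilon$ with probability at most $(7\varepsilon/\varepsilon_0)^k$, whatever the size and the content of the image. This is optimal up to the value of the constant. We also bound the contrast of squares of every size, for denoising as well as for non-injective deblurring, zooming and inpainting operators. The proofs rest on an exact inequality: the posterior covariance is smallest when the datum is zero.

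**Keywords:** Image restoration, total variation, posterior mean, staircasing effect, small ball probabilities, Gaussian mixtures, FKG inequality.

## 1 Introduction

Recovering an image $u$ from noisy measurements $v\approx Au$ requires a prior, and Total Variation (TV) has been a standard choice since the work of Rudin, Osher and Fatemi (ROF) [18]. Their estimate is the mode of the posterior distribution

$$\pi_v(du)\propto\exp\left(-\frac{\|Au-v\|^2+\lambda\,TV(u)}{2\sigma^2}\right)du. \tag{1}$$

The mean $S(v)$ of this distribution is the TV-LSE (Least Square Error) estimate studied by Louchet and Moisan [12].

**The staircasing effect.** ROF images contain constant regions that persist when the data are perturbed [15]. The main result of [12], its Theorem 4, says that the mean has no such regions: if $A=I$ and the random image $V$ has a density, then

$$\mathbb P\{S(V)(\mathbf x)=S(V)(\mathbf y)\}=0\qquad\text{for all pixels }\mathbf x\ne\mathbf y. \tag{2}$$

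This does not rule out differences that are exponentially small in the number of pixels. Nor does it explain why visible staircasing fades only progressively as $\sigma$ grows, a gap pointed out in [12, Section 4.3]. Finally, the proof uses the invertibility of $S$, which is lost when $A$ has a kernel.

**Related work.** Gribonval [7] showed that Gaussian posterior-mean denoisers solve variational problems with smooth penalties, and Gribonval and Machart [8] extended the variational interpretation to linear inverse problems. Darbon and Langlois [5] obtained the absence of staircasing in denoising for general convex regularizers. It also holds for iterated conditional expectations [13, 1]. Recent accounts of the invertibility of these denoisers and of their implicit penalties can be found in [9, 16]. To our knowledge, the existing no-staircasing results for the posterior mean are all qualitative, and none covers a non-injective operator.

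**Quantitative versus qualitative statements.** Suppose that the data contain a white Gaussian noise of standard deviation $s$, and set

$$K=\sqrt{1+\lambda^2/\sigma^2},\qquad \varepsilon_0=s/K^2. \tag{3}$$

Our main result, Theorem 2, replaces (2) with two estimates that do not depend on the size of the image.

- For denoising, $k$ linearly independent pixel differences of $S(V)$ are all at most $\varepsilon$ with probability at most $(7\varepsilon/\varepsilon_0)^k$.
- For any local operator $A$, injective or not, and $\varepsilon\le c\,\varepsilon_0\min(\ell,K)$, the standard deviation of $S(V)$ on an $\ell\times\ell$ square is at most $\varepsilon$ with probability at most $(1+\varepsilon_0^2/\varepsilon^2)^{-c\ell^2}$.

Neither estimate can be improved except for the constants (Theorem 3). When $s=\sigma\ll\lambda$, the guaranteed contrast is thus of order $\sigma^3/\lambda^2$ between neighbors and $\sigma^2/\lambda$ on large squares. We also extend (2) to inpainting with arbitrary interior holes, and characterize the periodic convolutions for which it holds (Theorem 4).

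We write the prior as a Gaussian mixture, a classical device in statistics [2], in imaging [10] and for random surfaces [3]. Buchholz [4] observed that the mixing weights satisfy the FKG inequality, and Sellke [19] used this to bound from above the fluctuations of centered surfaces. We use the same structure to bound the covariance from below, uniformly in the data.

**Outline of the paper.** Section 2 introduces the mixture. Section 3 bounds the differential of $S$. Section 4 proves the main theorem and its optimality. Section 5 deals with arbitrary operators, and Section 6 concludes. The appendix contains a percolation estimate and an extension to non-convex priors.

## 2 From TV-LSE to Gaussian mixtures

### 2.1 Definition of the TV-LSE operator

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $n\ge2$ pixels. An *edge* is a pair of horizontally or vertically adjacent pixels. Let $Du$ be the vector of forward differences of $u\in\mathbb R^\Omega$ along the edges, and let $L=D^*D$. In the order of symmetric matrices, $0\preceq L\preceq 8I$. Both schemes of [12] can be written

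$$TV(u)=\sum_{g\in\mathcal G}|D_gu|,$$

where $\mathcal G$ is a partition of the edges into *groups*, $D_gu$ is the restriction of $Du$ to $g$, and $|\cdot|$ is the Euclidean norm. In the $\ell^1$ scheme each edge is a group. In the $\ell^2$ scheme a group consists of those of the edges $\{\mathbf x,\mathbf x+e_1\}$, $\{\mathbf x,\mathbf x+e_2\}$ that lie in $\Omega$. All our results hold for both schemes.

Let $A:\mathbb R^\Omega\to\mathbb R^m$ be linear, with $A\mathbb 1\ne0$. We assume $\|A\|\le1$, which can always be arranged by rescaling $A,v,\sigma,\lambda$. As $TV$ is a norm on $\ker A$, (1) defines a probability measure with moments of all orders, and differentiation under the integral gives

$$dS(v)=\Sigma(v)A^*,\qquad\text{where }\Sigma(v)=\sigma^{-2}\operatorname{Cov}(\pi_v). \tag{4}$$

We put $J=\Sigma(0)$ and $\kappa=\lambda/(2\sigma)$, so that $K^2=1+4\kappa^2$.

Dividing $u,v,\lambda,s,\varepsilon$ by $\sigma$ changes neither $\kappa$ nor $\varepsilon/\varepsilon_0$. **We therefore take $\sigma=1$ in Sections 2.2 and 3.3 and in all proofs.** The posterior density is then proportional to $\exp(-\frac12\|Au-v\|^2-\kappa TV(u))$.

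### 2.2 The mixing weights

Let $\rho$ be the law of $w=(\kappa^2/Z_g^2)_{g\in\mathcal G}$, where the $Z_g$ are independent standard normal variables. We use the classical identity

$$\mathbb E_\rho\, e^{-w_gt^2/2}=e^{-\kappa|t|},\qquad t\in\mathbb R. \tag{5}$$

The matrix $Q_w=A^*A+\sum_g w_gD_g^*D_g$ is positive definite. By (5) and Fubini's theorem, $\pi_v$ is the mixture of the Gaussian laws $\mathcal N(Q_w^{-1}A^*v,\,Q_w^{-1})$ with respect to the probability measure

$$\mu_v(dw)\propto \exp\left(\tfrac12\langle A^*v,Q_w^{-1}A^*v\rangle\right)(\det Q_w)^{-1/2}\,\rho(dw). \tag{6}$$

Monotonicity in $w$ is always meant coordinatewise. For every $a$, the function $w\mapsto\langle a,Q_w^{-1}a\rangle$ is non-increasing.

**Recall 1 (FKG inequality [6, 11])** *Let $\mu$ be a probability measure on $(0,\infty)^d$ with a positive $\mathcal C^2$ density $f$ such that $\partial_i\partial_j\log f\ge0$ for $i\ne j$. If $G_1,G_2\ge0$ are non-increasing, then $\mathbb E_\mu[G_1G_2]\ge\mathbb E_\mu G_1\,\mathbb E_\mu G_2$. The inequality is reversed if $G_1$ is non-increasing and $G_2$ is non-decreasing.*

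Let $\tilde\rho(dw)=\prod_g(\kappa^2/w_g)\,\rho(dw)$. Under this probability measure, the $\kappa^2/w_g$ are independent $\chi^2(3)$ variables. The last inequality of the next lemma is a version of [19, Theorem 2.10(b)].

**Lemma 1** *For every non-increasing $G\ge0$ and every $v$,*

$$\mathbb E_\rho G\le\mathbb E_{\mu_0}G\le\mathbb E_{\mu_v}G\qquad\text{and}\qquad\mathbb E_{\mu_0}G\le\mathbb E_{\tilde\rho}G.$$

Proof — Let $f(w)=(\det Q_w)^{-1/2}$. We have

$$\partial_g\log f=-\tfrac12\operatorname{tr}(D_gQ_w^{-1}D_g^*),\qquad \partial_g\partial_{g'}\log f=\tfrac12\|D_gQ_w^{-1}D_{g'}^*\|_{\rm HS}^2\ge0 .$$

Hence Recall 1 applies to $\mu_0$, as it does to the product measures $\rho$ and $\tilde\rho$. Since $Q_w\succeq w_gD_g^*D_g$, the matrix $D_gQ_w^{-1}D_g^*$ has norm at most $1/w_g$. Its size is at most 2, so $-1/w_g\le\partial_g\log f\le0$.

It follows that $d\mu_0/d\rho\propto f$ is non-increasing and that $d\mu_0/d\tilde\rho\propto f\prod_gw_g$ is non-decreasing. By (6), $d\mu_v/d\mu_0$ is non-increasing. Apply Recall 1 with $G_1=G$, taking for $G_2$ each of these three densities. □

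## 3 Properties of the differential of TV-LSE

### 3.1 The zero datum is extremal

**Theorem 1** *For every $v\in\mathbb R^m$, one has $\Sigma(v)\succeq J\succeq\mathbb E_\rho Q_w^{-1}$.*

Proof — The variance of a mixture is at least the average of the variances of its components. Equality holds for $v=0$, because all the components are then centered. By Lemma 1, for every $a\in\mathbb R^\Omega$,

$$\langle a,\Sigma(v)a\rangle\ge\mathbb E_{\mu_v}\langle a,Q_w^{-1}a\rangle\ge\mathbb E_{\mu_0}\langle a,Q_w^{-1}a\rangle=\langle a,Ja\rangle\ge\mathbb E_\rho\langle a,Q_w^{-1}a\rangle.\qquad\square$$

### 3.2 Lower bounds

We are left with independent weights. Their mean is infinite, so we cannot simply apply Jensen's inequality.

**Proposition 1** *There is an absolute constant $C_0\ge1$ such that, for every $v$,*

$$\Sigma(v)\succeq\frac1{8K^2}\,I \tag{7}$$

*and*

$$\Sigma(v)\succeq(I+C_0K^2L)^{-1}. \tag{8}$$

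Proof — Let $n_{g,\mathbf x}$ be the number of edges of $g$ that contain $\mathbf x$, and let $X_{\mathbf x}=\sum_gn_{g,\mathbf x}w_g$. From $\|A\|\le1$ and $(a-b)^2\le2a^2+2b^2$ we get $Q_w\preceq\operatorname{diag}(1+2X_{\mathbf x})$.

By (5) and independence, $\mathbb E_\rho e^{-X_{\mathbf x}t^2/2}=e^{-\beta\kappa|t|}$ with $\beta=\sum_g\sqrt{n_{g,\mathbf x}}\le4$. Thus $X_{\mathbf x}$ has the law of $\beta^2\kappa^2/Z^2$, with $Z$ standard normal. The Cauchy–Schwarz inequality gives

$$\mathbb E_\rho\frac1{1+2X_{\mathbf x}}\ge\mathbb E\frac{Z^2}{Z^2+32\kappa^2}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(Z^2+32\kappa^2)]}=\frac1{3+32\kappa^2}\ge\frac1{8K^2}.$$

Together with Theorem 1, this proves (7). Inequality (8) is proved in Appendix A.1. □

### 3.3 Upper bounds

In this subsection $A=I$. The function $\varphi(v)=\log\int e^{\langle v,u\rangle}\pi_0(du)$ is convex, and $\nabla\varphi=S$. It is non-negative because $\pi_0$ is centered.

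**Proposition 2** *One has $J\preceq(I+\kappa^2L/3)^{-1}$. Moreover, if $\zeta=(\zeta_g)$ satisfies $|\zeta_g|\le\kappa/2$ for all $g$, then*

$$\varphi(D^*\zeta)\le2\|\zeta\|^2/\kappa^2. \tag{9}$$

Proof — Whenever $v=z+D^*\zeta$,

$$\langle v,Q_w^{-1}v\rangle=\sup_u\Big(2\langle z,u\rangle-\|u\|^2+\sum_g\big(2\langle\zeta_g,D_gu\rangle-w_g|D_gu|^2\big)\Big)\le\|z\|^2+\sum_g\frac{|\zeta_g|^2}{w_g}.$$

The last inequality of Lemma 1 then gives $\langle v,Jv\rangle\le\|z\|^2+3\|\zeta\|^2/\kappa^2$. For $z=(I+\kappa^2L/3)^{-1}v$ and $\zeta=\kappa^2Dz/3$, the right-hand side equals $\langle v,z\rangle$. This is the first claim.

For $z=0$, the same lemma gives

$$e^{\varphi(v)}=\mathbb E_{\mu_0}e^{\langle v,Q_w^{-1}v\rangle/2}\le\prod_g\big(1-|\zeta_g|^2/\kappa^2\big)^{-3/2}.$$

Since $-\frac32\log(1-x)\le2x$ on $[0,1/4]$, we obtain (9). □

The proofs of Lemma 1 and Proposition 2 do not use the shape of the grid. In particular, (9) holds for the model made of a single group and its pixels.

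The diffeomorphism theorem [12, Theorem 3] now takes a quantitative form.

**Corollary 1** *The largest $\gamma$ such that $\|S(v)-S(v')\|\ge\gamma\|v-v'\|$ for all $v,v'$ is the smallest eigenvalue of $J$. It lies between $1/(8K^2)$ and $6/K^2$.*

Proof — Integrating Theorem 1 along a segment gives $\langle S(v)-S(v'),v-v'\rangle\ge\langle v-v',J(v-v')\rangle$. So the smallest eigenvalue of $J$ is admissible, and it is optimal because $dS(0)=J$. The bounds follow from (7) and Proposition 2, since $\|L\|\ge2$. □

## 4 TV-LSE induces no approximate staircasing

From now on the data are

$$V=V_0+sN, \tag{10}$$

where $s>0$, $N$ is a standard Gaussian vector, and $V_0$ is any random vector independent of $N$. The usual case is $V_0=Au$ for a fixed image $u$.

### 4.1 Small ball estimates

We write $\Pi_F$ for the orthogonal projection on a subspace $F$.

**Lemma 2** *Let $T:\mathbb R^m\to\mathbb R^m$ be $\mathcal C^1$, let $F$ have dimension $k$, and let $\gamma>0$. If $\langle b,dT(v)b\rangle\ge\gamma\|b\|^2$ for all $v$ and all $b\in F$, then $\Pi_FT(V)$ has a density on $F$ bounded by $(\sqrt{2\pi}\,s\gamma)^{-k}$.*

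Proof — Condition on $v'=V_0+s\Pi_{F^\perp}N$, and define $\Phi:F\to F$ by $\Phi(z)=\Pi_FT(v'+z)$. Integration along segments gives $\|\Phi(z)-\Phi(z')\|\ge\gamma\|z-z'\|$. Thus $\Phi$ is injective with a $1/\gamma$-Lipschitz inverse, and $\operatorname{vol}\Phi^{-1}(E)\le\gamma^{-k}\operatorname{vol}E$ for every Borel set $E\subset F$. Finally, $s\Pi_FN$ is independent of $v'$ and its density is at most $(\sqrt{2\pi}\,s)^{-k}$. □

**Definition 1** *Let $r\ge1$ be an integer. The operator $A$ is $r$-local if every $r\times r$ square of $\Omega$ contains the support of a row of $A$ whose entries sum to at least $1/r$.*

The identity is 1-local. A blur by a finitely supported probability kernel, with or without regular subsampling, is $r$-local for some $r$ independent of $\Omega$. An inpainting mask is $r$-local when no $r\times r$ square is entirely missing.

We measure the contrast of an image on a square $B$ by

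$$\operatorname{osc}_B(u)=\Big(\frac1{|B|}\sum_{\mathbf x\in B}(u(\mathbf x)-\bar u_B)^2\Big)^{1/2},$$

where $\bar u_B$ is the average of $u$ on $B$.

**Theorem 2 (No approximate staircasing)** *Let $V$ be as in (10), and $K,\varepsilon_0$ as in (3).*

*(i) Assume that $\|Au\|\ge\alpha\|u\|$ for all $u$, with $\alpha>0$ (for denoising, $\alpha=1$). Let $\{\mathbf x_i,\mathbf y_i\}$, $1\le i\le k$, be pairs of pixels, adjacent or not, that form a forest. Then the vector $\big(S(V)(\mathbf x_i)-S(V)(\mathbf y_i)\big)_{i\le k}$ has a density bounded by $(3.2/(\alpha\varepsilon_0))^k$. In particular, for all $\varepsilon>0$,*

$$\mathbb P\Big\{\max_{i\le k}|S(V)(\mathbf x_i)-S(V)(\mathbf y_i)|\le\varepsilon\Big\}\le\Big(\frac{7\varepsilon}{\alpha\varepsilon_0}\Big)^k. \tag{11}$$

*(ii) Assume that $A$ is $r$-local. There is $c>0$, depending only on $r$, such that for every square $B\subset\Omega$ of side $\ell\ge2r$ and every $0<\varepsilon\le c\,\varepsilon_0\min(\ell,K)$,*

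$$\mathbb P\{\operatorname{osc}_B(S(V))\le\varepsilon\}\le\Big(1+\frac{\varepsilon_0^2}{\varepsilon^2}\Big)^{-c\ell^2}. \tag{12}$$

Taking $k=1$ and $\varepsilon\to0$ in (11) gives back (2) for every $V$ with a density, because Gaussian and Lebesgue measures have the same null sets.

Proof of (i) — The posterior depends on $v$ only through $A^*v$, and $A^*$ is onto. Hence $S(v)=T(A^*v)$ for a smooth map $T$ of $\mathbb R^\Omega$, and $dT\succeq I/(8K^2)$ by (4) and (7). Since $A^*A\succeq\alpha^2I$, the vector $A^*V$ has the law of $V_0'+\alpha sN'$, with $N'$ standard Gaussian and independent of $V_0'$.

The vectors $a_i=\delta_{\mathbf x_i}-\delta_{\mathbf y_i}$ are linearly independent because the pairs form a forest. Let $F$ be their span. By Lemma 2, the density of $\Pi_FS(V)$ is at most

$$\Big(\frac{8K^2}{\sqrt{2\pi}\,\alpha s}\Big)^k\le\Big(\frac{3.2}{\alpha\varepsilon_0}\Big)^k.$$

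The map $z\in F\mapsto(\langle a_i,z\rangle)_i$ multiplies volumes by the square root of the Gram determinant of the $a_i$. This determinant is a positive integer, so the bound is preserved. □

Proof of (ii) — We apply Lemma 2 to $T=AS$, on a space of slowly varying measurements located in $B$.

Let $q=\lfloor\ell/r\rfloor\ge2$, so that $\ell\le2rq$. Tile a subsquare of $B$ of side $qr$ by $r\times r$ cells $R_i$, $i\in\{1,\dots,q\}^2$. By locality, there are canonical basis vectors $b_i$ of $\mathbb R^m$ such that $A^*b_i$ is supported in $R_i$ and has sum at least $1/r$. They are distinct, since the cells are disjoint.

For an integer $2\le j\le q$, let $E_j$ be the span of the $j^2$ functions

$$i\mapsto\sin\frac{\pi k_1i_1}{q+1}\,\sin\frac{\pi k_2i_2}{q+1},\qquad1\le k_1,k_2\le j.$$

These are orthogonal eigenvectors of the Dirichlet Laplacian of $\{1,\dots,q\}^2$, with eigenvalues at most $20j^2/q^2$. For $f\in E_j$, set $b=\sum_if(i)b_i$ and $h=\sum_if(i)\mathbb 1_{R_i}$. Then $\|b\|=\|f\|$, and

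$$\langle A^*b,h\rangle\ge\frac{\|b\|^2}r,\qquad\|h\|^2=r^2\|b\|^2,\qquad\|Dh\|^2\le20r\frac{j^2}{q^2}\|b\|^2.$$

By (8) and the Cauchy–Schwarz inequality, for $f\neq0$ and every $v$,

$$\langle b,A\Sigma(v)A^*b\rangle\ge\frac{\langle A^*b,h\rangle^2}{\|h\|^2+C_0K^2\|Dh\|^2}\ge\gamma\|b\|^2,\qquad\frac1\gamma=20C_0r^4\Big(1+\frac{K^2j^2}{q^2}\Big).$$

Among these vectors $b$, choose a subspace $F$ of dimension $k=j^2-1\ge\frac34j^2$ on which $\langle A^*b,\mathbb 1\rangle=0$. For $b\in F$, the image $A^*b$ is supported in $B$, has zero sum, and has norm at most $\|b\|$. Therefore $\|\Pi_FAu\|\le\ell\operatorname{osc}_B(u)$ for every $u$.

The unit ball of $F$ has volume at most $(2\pi e/k)^{k/2}$. With $\eta=\varepsilon/\varepsilon_0$ and $\delta=1/(640C_0r^5)$, Lemma 2 yields

$$\mathbb P\{\operatorname{osc}_B(S(V))\le\varepsilon\}\le\Big(\sqrt{\frac ek}\,\frac{\ell\varepsilon}{s\gamma}\Big)^k\le\Big[\frac\eta{8\delta}\Big(\frac q{jK^2}+\frac jq\Big)\Big]^{j^2-1}. \tag{13}$$

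It remains to choose $j$. We take $c\le\delta/(4r)$, so that $\eta\le\delta\min(q/2,K)$.

- If $\eta\le\delta$, let $j=q$. The bracket in (13) is at most $\eta/(4\delta)$, so the probability is at most $\exp(-\frac34q^2\log(4\delta/\eta))$. The ratio $\log(1+\eta^{-2})/\log(4\delta/\eta)$ is bounded on $(0,\delta]$.
- If $\eta>\delta$, let $j=\lfloor\delta q/\eta\rfloor$. Then $2\le j\le q$ and $j\ge\delta q/(2\eta)$. The bracket is at most $\eta^2/(4\delta^2K^2)+1/8\le1/2$, and the exponent is at least $3\delta^2q^2/(16\eta^2)$. Moreover $\eta^{-2}\ge\log(1+\eta^{-2})$.

As $q\ge\ell/(2r)$, both cases give (12) when $c$ is small enough. □

### 4.2 The size of nearly flat zones

Call *$\varepsilon$-flat zones* of $u$ the connected components of the graph formed by the edges $\{\mathbf x,\mathbf y\}$ with $|u(\mathbf x)-u(\mathbf y)|\le\varepsilon$.

**Corollary 2** *Each of the following holds with probability at least $1-1/n$.*

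*(i) If $A=I$, every $(\varepsilon_0/1000)$-flat zone of $S(V)$ has at most $\lceil\log n\rceil$ pixels.*

*(ii) If $A$ is $r$-local, every square $B\subset\Omega$ of side $\ell\ge C'\sqrt{\log n}$ satisfies*
$$\operatorname{osc}_B(S(V))\ge c'\varepsilon_0\min(\ell/\sqrt{\log n},\,K),$$
*where $c',C'>0$ depend only on $r$.*

Proof — A given pixel belongs to at most $16^k$ subtrees of the grid with $k$ edges, since each is traced by a closed walk of length $2k$. By (11), a zone with more than $k$ pixels exists with probability at most $n(0.112)^k\le ne^{-2k}$. This proves (i).

For (ii), apply (12) with $\varepsilon/\varepsilon_0=c'\min(\ell/\sqrt{\log n},K)$, and use $\log(1+x)\ge\frac12\min(1,x)$. Each square fails with probability at most $\exp(-\frac c2\min(\ell^2,c'^{-2}\log n))$. This is at most $n^{-3}$ for $c'$ small and $C'$ large, and there are at most $n^2$ squares. □

### 4.3 Optimality

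**Theorem 3** *Let $A=I$. There are absolute constants $c,C>0$ such that the following holds for all $\lambda,\sigma>0$.*

*(i) Let $s\le K\sigma$ and $0<\varepsilon\le\varepsilon_0$. In any domain $\Omega$, consider the $k$ edges of a family of groups with pairwise disjoint pixel sets. There is a deterministic image $V_0$ for which the probability in (11) is at least $(c\varepsilon/\varepsilon_0)^k$.*

*(ii) Let $\Omega=B$ be a square of side $\ell\ge2$, and $V_0=0$. For $0<\eta\le\ell$,*

$$\liminf_{s\to0}\mathbb P\{\operatorname{osc}_B(S(V))\le\eta\varepsilon_0\}\ge(1+\eta^{-2})^{-C\ell^2}.$$

*For every $\eta\ge C\min(\ell,K)$, this lower limit is at least $1/2$.*

Part (i) covers the natural choice $s=\sigma$. Since (12) is uniform in $s$, part (ii) shows that both its exponent and its range of validity have the right order.

Proof of (i) — We first isolate the chosen groups by surrounding them with large jumps. Let $\mathcal G'$ be the family. Let $u_*$ be constant on the pixels of each $g\in\mathcal G'$, with no other repeated value. Since the grid has no triangle, $D_gu_*\ne0$ for $g\notin\mathcal G'$. Put $\xi=\sum_{g\notin\mathcal G'}D_g^*D_gu_*/|D_gu_*|$. As $t\to\infty$,

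$$TV(tu_*+u)-TV(tu_*)\longrightarrow\langle\xi,u\rangle+\sum_{g\in\mathcal G'}|D_gu|,$$

and the left-hand side is at most $TV(u)$ in absolute value. By dominated convergence, for every $z$,

$$S(tu_*+\kappa\xi+z)-tu_*\longrightarrow S'(z), \tag{14}$$

where $S'$ is the posterior mean for the regularizer $\sum_{g\in\mathcal G'}|D_gu|$. It acts separately on the pixels of each group.

Consider one group $g$, with $d\in\{1,2\}$ edges and $d+1$ pixels. Let $z$ be a zero-mean vector on these pixels. We claim that

$$\|z\|\le K/10\quad\Longrightarrow\quad|D_gS'(z)|\le40\|z\|/K^2. \tag{15}$$

The eigenvalues of $D_gD_g^*$ lie in $[1,3]$. If $\kappa\le1$, then $K^2\le5$, and (15) holds because $S'(0)=0$ and $S'$ is non-expansive [12, Corollary 1 and Appendix A.1].

If $\kappa>1$, then $K^2\le5\kappa^2$, and $z=D_g^*\zeta$ with $|\zeta|\le\|z\|\le\kappa/4$. Let $\varphi$ be the function of Section 3.3 for this single group. For $|\zeta'|=\|z\|$, convexity, $\varphi\geq0$ and (9) give

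$$\langle D_gS'(z),\zeta'\rangle\le\varphi(z+D_g^*\zeta')-\varphi(z)\le8\|z\|^2/\kappa^2,$$

which proves (15).

Now $S'$ commutes with the addition of constants, so $D_gS'(sN)$ depends only on the zero-mean part $N_g$ of $N$ on the pixels of $g$. The $N_g$ are independent standard Gaussian vectors of dimension $d$. The event $\|N_g\|\le\varepsilon/(50\varepsilon_0)$ has probability at least $(2c\varepsilon/\varepsilon_0)^d$ for an absolute $c>0$. On this event $\|sN_g\|\le K/50$, so (15) gives $|D_gS'(sN)|<\varepsilon$. By (14) and Fatou's lemma, $V_0=tu_*+\kappa\xi$ is suitable for large $t$. □

Proof of (ii) — As $s\to0$, $S(sN)/s\to JN$. Since $J\mathbb 1=\mathbb 1$, the matrix $J$ preserves the zero-mean images. Let $\gamma_1\ge\dots\ge\gamma_{\ell^2-1}$ be its eigenvalues on that space.

The eigenvalues of $L$ are $4\sin^2\frac{\pi k_1}{2\ell}+4\sin^2\frac{\pi k_2}{2\ell}\ge4(k_1^2+k_2^2)/\ell^2$, for $0\le k_1,k_2<\ell$. The $j$-th smallest non-zero one is therefore at least $j/\ell^2$. Proposition 2 and the min-max principle give $\gamma_j\le\min(1,12\ell^2/(K^2j))$. Thus $\operatorname{osc}_B(S(V))^2/\varepsilon_0^2$ converges almost surely to

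$$Y=\frac{K^4}{\ell^2}\sum_{j<\ell^2}\gamma_j^2Z_j^2\le144\,\ell^2\sum_{j<\ell^2}\frac{Z_j^2}{j^2},$$

where the $Z_j$ are independent standard normal variables. It suffices to bound $\mathbb P\{Y<\eta^2\}$ from below. The last display and the inequality $\sum_j\min(1,a^2/j^2)\le2a$ give $\mathbb EY\le\min(240\ell^2,24K^2)$. Markov's inequality then proves the second assertion.

For the first one, put

$$\tau=\frac\eta{12\ell},\qquad k=\min\big(\ell^2-1,\lceil4/\tau^2\rceil\big),\qquad\theta=\min\big(1,\tau\sqrt{k/2}\big).$$

The sum $\sum_{k<j<\ell^2}Z_j^2/j^2$ is empty or has mean at most $1/k\le\tau^2/4$. It is thus smaller than $\tau^2/2$ with probability at least $1/2$. Independently, the event $\{|Z_j|\le\theta j/k\text{ for all }j\le k\}$ has probability at least $\prod_{j\le k}\frac{\theta j}{3k}\ge(\theta/9)^k$, and it implies $\sum_{j\le k}Z_j^2/j^2\le\tau^2/2$. Hence

$$\mathbb P\{Y<\eta^2\}\ge\tfrac12(\theta/9)^k.$$

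We conclude by noting that $k\le720\,\ell^2\min(1,\eta^{-2})$, that $\theta\ge\min(1,\eta/24)$, and that $\ell^2\log(1+\eta^{-2})\ge1/2$. □

## 5 Exact staircasing for arbitrary operators

Without injectivity, (2) may fail. For instance, if the last sample of a one-line image is not observed, then by symmetry $S(v)$ takes the same value at the last two samples. Write $\mathbf x\sim\mathbf y$ when $S(v)(\mathbf x)=S(v)(\mathbf y)$ for *every* $v$. We show that these structural equalities are almost surely the only ones.

**Theorem 4** *Let $A\mathbb 1\ne0$, and let $V$ be any random vector with a density.*

*(i) Almost surely, the sets on which $S(V)$ takes a given value are exactly the classes of $\sim$. There are at least $\operatorname{rank}A$ classes. They do not depend on $\lambda$ or $\sigma$, and they depend on $A$ only through $\ker A$.*

*(ii) If $\Omega$ is a torus, $TV$ is periodic, and $\ker A$ is translation invariant (convolution, Fourier sampling), then $\mathbf x\sim\mathbf y$ if and only if $A\delta_{\mathbf x}=A\delta_{\mathbf y}$.*

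*(iii) If $A$ is the restriction to $\Omega\setminus H$, and $H$ avoids the first and last rows and columns, then (2) holds.*

Proof — Fix $\mathbf x\ne\mathbf y$ and put $a=\delta_{\mathbf x}-\delta_{\mathbf y}$.

(i) Define

$$\psi_\kappa(u)=\int_{\ker A}\langle a,u+z\rangle e^{-\kappa TV(u+z)}\,dz.$$

This function is invariant under translations by $\ker A$. As $TV$ is a norm on $\ker A$, it is continuous and grows at most exponentially. Up to a positive factor, $\langle a,S(v)\rangle$ equals

$$G(v)=\int_{(\ker A)^\perp}e^{\langle A^*v,u\rangle-\|Au\|^2/2}\,\psi_\kappa(u)\,du,$$

which extends to an entire function on $\mathbb C^m$. Either $G\equiv0$, or its real zeros form a null set. This proves the first claim.

Taking $v$ imaginary and using the injectivity of the Fourier transform, we see that $\mathbf x\sim\mathbf y$ if and only if $\psi_\kappa\equiv0$. Since $\psi_\kappa(u)=\kappa^{-1-\dim\ker A}\psi_1(\kappa u)$, this condition involves only $\ker A$. Finally, the range of $dS(0)=JA^*$ consists of images that are constant on each class. Its dimension is $\operatorname{rank}A$, because the covariance matrix $J$ is invertible. These arguments also apply on a torus.

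(ii) By (i), we may replace $A$ with the orthogonal projection $P$ on $(\ker A)^\perp$. Both $P$ and $J$ then commute with translations, so they are Fourier multipliers and commute with each other. If $\mathbf x\sim\mathbf y$, then $0=dS(0)^*a=PJa=JPa$, and hence $Pa=0$. Conversely, if $Pa=0$, then $Pu$ is unchanged when $u$ is translated by $\mathbf y-\mathbf x$. Each $\pi_v$ is then invariant under this translation, and so is its mean.

(iii) Choose $\nu\in\{\pm1/\sqrt2\}^2$ with $\nu_i(x_i-y_i)\ge0$ for $i=1,2$, and let $u_0(\mathbf p)=\langle\nu,\mathbf p\rangle$. Then $\langle a,u_0\rangle>0$. By the proof of (i), it suffices to show that $\psi_\kappa(u_0)>0$ for large $\kappa$. Let $\mathcal M$ be the set of minimizers of $TV$ on $u_0+\mathbb R^H$.

Consider the $\ell^1$ scheme. The end values of each row and column are fixed, so $\mathcal M$ consists of the images of $u_0+\mathbb R^H$ that are monotone along every row and column, in the same direction as $u_0$. Thus $\mathcal M$ is a neighborhood of $u_0$ in $u_0+\mathbb R^H$, and $\langle a,\cdot\rangle\ge0$ on $\mathcal M$. By dominated convergence, $e^{\kappa TV(u_0)}\psi_\kappa(u_0)\to\int_{\mathcal M}\langle a,u\rangle\,du>0$.

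Consider now the $\ell^2$ scheme. Extend $z\in\mathbb R^H$ by zero to $\mathbb Z^2$, and let $Dz(\mathbf p)\in\mathbb R^2$ be its forward gradient. Every group that meets $H$ has two edges, and $\sum_{\mathbf p}Dz(\mathbf p)=0$. Therefore

$$TV(u_0+z)-TV(u_0)=\sum_{\mathbf p\in\mathbb Z^2}\big(|\nu+Dz(\mathbf p)|-\langle\nu,\nu+Dz(\mathbf p)\rangle\big)\ge0.$$

Equality forces every $Dz(\mathbf p)$ to be parallel to $\nu$. If $z\ne0$ and $\mathbf p+e_1$ is a leftmost point of its support, then $Dz(\mathbf p)$ is a non-zero multiple of $e_1$, so the inequality is strict. Hence $\mathcal M=\{u_0\}$. Since $TV$ grows linearly on $u_0+\mathbb R^H$, the mean of the probability measure proportional to $e^{-\kappa TV}$ on this space tends to $u_0$ as $\kappa\to\infty$. Again $\psi_\kappa(u_0)>0$ for large $\kappa$. □

## 6 Conclusion

TV-LSE avoids staircasing down to the gray-level scale $\varepsilon_0=s\sigma^2/(\sigma^2+\lambda^2)$, for images of any size, and no larger scale is valid for all images. This scale tends to zero with $\sigma$, which is consistent with the progressive transition to ROF observed in [12].

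Some questions remain. We have not optimized the constant in (12), and our proof gives a very small one. The optimality of (12) is proved for denoising and in the limit of small noise, so a better bound in the particular case $s=\sigma$ is not excluded. It would also be useful to have a quantitative form of Theorem 4 for individual pairs of pixels when $A$ has a kernel.

## A Appendix

### A.1 Proof of inequality (8)

We test $Q_w$ on an image that is constant wherever the weights are large. Deformations that are rigid on clusters of bad edges are familiar from Mermin–Wagner type arguments [17, 14]. All probabilities below refer to $\rho$.

Let $\theta=1600^{-2}$ and $t=\kappa^2/\theta^2$. Call a group $g$, and its edges, *open* if $w_g>t$. Groups are open independently, with probability $\mathbb P\{|Z|<\theta\}\le\theta$. Let $\mathcal C_{\mathbf x}$ be the cluster of pixels joined to $\mathbf x$ by open edges. A tree with $j$ edges uses at least $j/2$ groups. Counting trees as in Corollary 2, we get $\mathbb P\{|\mathcal C_{\mathbf x}|>j\}\le16^j\theta^{j/2}=100^{-j}$, and hence

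$$\mathbb E\big[|\mathcal C_{\mathbf x}|^2\,\mathbb 1_{|\mathcal C_{\mathbf x}|\ge2}\big]\le\sum_{j\ge1}(j+1)^2100^{-j}\le\frac1{16}.$$

Let $\Pi$ be the orthogonal projection that averages an image on each cluster, and let $M=\mathbb E\,\Pi$. Two pixels of a cluster $\mathcal C$ are joined by an open path with fewer than $|\mathcal C|$ edges. The Cauchy–Schwarz inequality along such paths gives

$$\|u-\Pi u\|^2\le\sum_{\{\mathbf x,\mathbf y\}\text{ open}}|\mathcal C_{\mathbf x}|^2\,(u(\mathbf x)-u(\mathbf y))^2.$$

Taking expectations, $0\preceq I-M\preceq L/16\preceq I/2$. Thus $M$ is invertible, and $M^{-1}-I\preceq2(I-M)\preceq L/8$.

Given $h\in\mathbb R^\Omega$, consider the random image $b=\Pi M^{-1}h$. It satisfies $\mathbb Eb=h$ and $\mathbb E\|b\|^2=\langle h,M^{-1}h\rangle$. Consequently

$$\mathbb E\|b-h\|^2\le\tfrac18\|Dh\|^2,\qquad\mathbb E\|Db\|^2=\|Dh\|^2+\mathbb E\|D(b-h)\|^2\le2\|Dh\|^2.$$

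Since $D_gb=0$ for every open group, $\langle b,Q_wb\rangle\le\|b\|^2+t\|Db\|^2$. With $C_0=\theta^{-2}$, we obtain

$$\mathbb E\langle b,Q_wb\rangle\le\|h\|^2+(\tfrac18+2t)\|Dh\|^2\le\langle h,(I+C_0K^2L)h\rangle.$$

For any $a$, choose $h=(I+C_0K^2L)^{-1}a$. Then

$$\mathbb E\langle a,Q_w^{-1}a\rangle\ge\mathbb E\big[2\langle a,b\rangle-\langle b,Q_wb\rangle\big]\ge\langle a,h\rangle,$$

and Theorem 1 gives (8). □

### A.2 Non-convex priors

The proofs of Theorems 1 and 2 do not use the convexity of $TV$. Replace it with $\sum_g|D_gu|^p$, where $0<p<2$. After rescaling to $\sigma=1$, the weight of this term is $\kappa=\lambda\sigma^{p-2}/2$. There is a positive stable variable $W$ of index $p/2$ such that $\mathbb Ee^{-Wt^2/2}=e^{-|t|^p}$. Let $\rho$ be the law of independent copies of $\kappa^{2/p}W$, and set

$$K^2=1+(\lambda\sigma^{p-2})^{2/p},\qquad\varepsilon_0=s/K^2.$$

Formula (6), the first two inequalities of Lemma 1 and Theorem 1 hold with the same proofs. Appendix A.1 only requires a threshold $t\le C_pK^2$ with $\rho\{w_g>t\}\le1600^{-2}$, and a quantile of $\kappa^{2/p}W$ provides one. This gives (8), with $C_0$ depending on $p$. Since $L\preceq8I$, it also gives (7) with $1+8C_0$ in place of 8. Theorem 2 and Corollary 2 therefore hold for these priors, including the non-convex ones with $p<1$, with constants that also depend on $p$.
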